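# OPTIMAL ERROR BOUNDS FOR FINITE POPULATION STATISTICS WITH A QUADRATIC PART OF HIGH RANK

Claude

*Autonomous unpublished manuscript*

Let $T$ be a symmetric statistic of a sample of size $n$ drawn without replacement from $N$ units, and let $n_*=\min\{n,N-n\}$. Suppose that the quadratic part of its Hoeffding decomposition has 40 eigenvalues bounded away from zero. Suppose also that the linear kernel and the second, third and fourth differences of $T$, suitably normalized, have bounded moments (of order at most 40). We prove that a one-term expansion around a Gaussian polynomial of degree two approximates the distribution function of $T$ with error $O(1/n_*)$. No Cramér or nonlattice condition is imposed, the sampling fraction is arbitrary, and the order of the error is optimal. The rate $O(1/n_*)$ follows for the two-sample Cramér–von Mises statistic and for the likelihood ratio statistic of a $2\times k$ table with $k\ge41$ and column proportions bounded away from zero.

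*Key words and phrases.* Hoeffding decomposition, sampling without replacement, degenerate statistic, Edgeworth expansion, multiplicative inequality, permutation test.

## 1. Introduction

Bloznelis and Götze (2001) used the orthogonal decomposition $T=\mathbf ET+U_1+U_2+\cdots$ to study general symmetric statistics of simple random samples. They obtained a one-term Edgeworth expansion with remainder $O(1/n_*)$; the proof of this bound is in Bloznelis and Götze (2002). The counterpart for independent observations is due to Bentkus, Götze and van Zwet (1997). In these results the linear part $U_1$ dominates and satisfies a Cramér type condition.

Many permutation test statistics meet neither requirement. Their leading term is $U_2$, and the data are often counts or ranks. Invariance principles identify their limit laws [Filmus and Mossel (2019)], but do not give the correct order of the error.

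For independent observations the order is known when the statistic is exactly quadratic. Esseen (1945) obtained $O(n^{-d/(d+1)})$ for balls in dimension $d$, and Götze (1979) obtained $O(n^{-1+\varepsilon})$ for bivariate von Mises functionals with sufficiently many nonzero eigenvalues. The optimal bound $O(1/n)$ was proved by Bentkus and Götze (1997, 1999) for quadratic forms and $U$-statistics of degree two; they need four moments and at most 13 eigenvalues. Götze and Zaitsev (2014) reached dimension five for quadratic forms. Less is known once terms of higher degree are present. For the multinomial likelihood ratio statistic, the best bounds that we know are $O(n^{-1+\mu})$, with $\mu>0$ depending on the number of cells [Ulyanov and Zubov (2009)].

We prove the bound $O(1/n_*)$ for general symmetric statistics of samples drawn without replacement, assuming 40 eigenvalues bounded away from zero and the moment conditions (3.1). To our knowledge this is the first such bound for degenerate finite population statistics. Its consequence for independent observations also appears to be new beyond degree two. The number 40 comes from the method, and for quadratic statistics of independent observations the results quoted above assume less.

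The main obstacle is the cubic part $U_3$. It has order $n_*^{-1/2}$, so it cannot be expanded in the characteristic function at frequencies of order $n_*$. We condition on everything except a block of observations on which $T$ is essentially quadratic. The multiplicative inequality of Bentkus and Götze then confines the large values of the conditional characteristic function to a few random windows. These windows are too wide for absolute values to be integrated over them. Instead, we invert the Fourier transform on each window and use a second, much smaller block to sum the contributions. This is Lemma 8, the principal new step.

Section 2 gives moment bounds for the decomposition. The expansion is stated in Section 3 and applied in Section 4. The longer proofs are collected in the Appendix.

## 2. Hoeffding's decomposition and differences

Label the units $1,\dots,N$, and let $(X_1,\dots,X_N)$ be a uniform random permutation of them. Let $T$ be a symmetric function of the sample $X_1,\dots,X_n$. Write
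$$X_i'=X_{n+i},\qquad p=n/N,\qquad q=1-p,\qquad \tau^2=Npq .$$
Then $n_*/2\le\tau^2\le n_*$. We assume throughout that $n_*\ge5$, and we write $\|\cdot\|_r$ for the $L^r$ norm.

By Section 2 of Bloznelis and Götze (2001),
$$T=\mathbf ET+U_1+\dots+U_{n_*},\qquad U_j=\sum_{1\le i_1<\dots<i_j\le n}g_j(X_{i_1},\dots,X_{i_j}),$$
where the kernels are symmetric and
$$\mathbf E\big(g_j(X_{i_1},\dots,X_{i_j})\mid X_{k_1},\dots,X_{k_r}\big)=0\qquad\text{for } r<j. \tag{2.1}$$
Put $R_k=\sum_{j>k}U_j$ and $\|g_j\|_r=\|g_j(X_1,\dots,X_j)\|_r$. We set $g_j=0$ when two arguments coincide.

Let $I\in\{0,1\}^N$ be the indicator of the sample. Then $U_j=u_j(I)$, where
$$u_j(y)=\sum_{k_1<\dots<k_j}g_j(k_1,\dots,k_j)\,y_{k_1}\cdots y_{k_j},\qquad y\in\mathbb R^N .$$
By (2.1), $g_j$ sums to zero in each argument. Hence
$$\sum_k\partial_ku_j=0,\qquad u_j(y+c\mathbf 1)=u_j(y),\qquad u_j(\mathbf 1-y)=(-1)^ju_j(y). \tag{2.2}$$
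The last identity is the duality between a sample and its complement.

For $J\subset\{1,\dots,n_*\}$, let $T^J$ be the value of $T$ after $X_i$ is replaced by $X_i'$ for all $i\in J$. Define
$$\mathbb D_jT=\sum_{J\subset\{1,\dots,j\}}(-1)^{|J|}T^J,\qquad \mathcal F_j=\sigma(X_i,X_i':i\le j).$$
Part (ii) below is an $L^r$ version of Theorem 1 of Bloznelis and Götze (2001).

**PROPOSITION 1.** *Let $1\le j\le n_*$ and $2\le r<\infty$.*

(i) *We have $\mathbf E(\mathbb D_jT\mid\mathcal F_j)=\mathbb D_jU_j$ and $\|g_j\|_r\le\|\mathbb D_jU_j\|_r\le\|\mathbb D_jT\|_r$.*

(ii) *For $0\le i\le j$ we have $\|\mathbb D_iR_{j-1}\|_r\le(C_rn)^{(j-i)/2}\|\mathbb D_jT\|_r$, where $C_r$ depends only on $r$.*

PROOF. (i) Clearly $\mathbb D_jU_k=0$ for $k<j$, and $\mathbb D_jU_j$ is $\mathcal F_j$-measurable. Let $k>j$. Given $X_i=a_i$ and $X_i'=b_i$ for $i\le j$, the mean of $\mathbb D_jU_k$ is a multiple of $\mathbf E\,U_k\prod_{i\le j}(I_{a_i}-I_{b_i})$. This vanishes by (2.1), since the product has degree $j$.

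Now average $\mathbb D_jU_j$ over $X_1',\dots,X_j'$. Apply (2.2) to the partial derivatives of $u_j$. It shows that a kernel value with $a$ replaced arguments has average $(-1)^a\binom{N-j}{a}^{-1}g_j(X_1,\dots,X_j)$. Thus the average of $\mathbb D_jU_j$ is $g_j(X_1,\dots,X_j)$ times a constant not smaller than one. Both inequalities follow from Jensen's inequality.

(ii) Let $T^*$ be computed after transposing $X_k$ and $X_L$, where $L$ is uniform on $\{k,\dots,N\}$. The $k$th martingale difference of $T$ equals $\mathbf E(T-T^*\mid X_1,\dots,X_k)$, so its norm is at most $\|\mathbb D_1T\|_r$. Burkholder's inequality gives
$$\|T-\mathbf ET\|_r\le(C_rn)^{1/2}\|\mathbb D_1T\|_r .$$
Given $\mathcal F_i$, with $i<j$, the variable $\mathbb D_iR_{j-1}$ is a symmetric statistic of a sample from the other $N-2i$ units. It is centered, by (i). Apply the last inequality conditionally and iterate. □

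## 3. Asymptotic expansions

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and put
$$\sigma^2=\frac{\tau^2}{N-1},\qquad \Gamma=\sigma(\xi_1,\dots,\xi_N),\qquad W=u_1+u_2 .$$
Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the matrix $\Lambda=\frac{\sigma^2}{2}(g_2(k,l))_{k,l\le N}$, in decreasing order of absolute value. Since $\operatorname{tr}\Lambda=0$, the variable $u_2(\Gamma)$ is distributed as $\sum\lambda_k(\xi_k^2-1)$.

Our conditions involve one constant $\beta\ge1$:
$$\|g_1\|_{40}\le\frac{\beta}{n_*^{1/2}},\qquad \|\mathbb D_2T\|_{40}\le\frac\beta{n_*},\qquad \|\mathbb D_3T\|_{40}\le\frac\beta{n_*^2},\qquad \|\mathbb D_4T\|_2\le\frac\beta{n_*^3}, \tag{3.1}$$
$$|\lambda_{40}|\ge1/\beta. \tag{3.2}$$
These orders of the differences arise when a smooth function of a sample mean is multiplied by the sample size; see Section 4. The linear part may vanish, or it may be as large as the quadratic part.

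Define
$$\kappa(y)=\frac{pq(q-p)}6\sum_{k=1}^N\big(\partial_kW(y)\big)^3$$
and
$$G(x)=\mathbf P\{W(\Gamma)\le x\}-\frac{d}{dx}\mathbf E\,u_3(\Gamma)\mathbb I_{W(\Gamma)\le x}-\frac{d^3}{dx^3}\mathbf E\,\kappa(\Gamma)\mathbb I_{W(\Gamma)\le x}.$$
Under (3.1) and (3.2) the derivatives exist and are $O(n_*^{-1/2})$; see (A.9).

**THEOREM 1.** *Assume* (3.1) *and* (3.2). *Then*
$$\sup_x\big|\mathbf P\{T-\mathbf ET\le x\}-G(x)\big|\le C(\beta)/n_* .$$

When the linear part is small, no correction terms are needed.

**THEOREM 2.** *Assume* (3.1), (3.2) *and $\mathbf{Var}\,U_1\le\beta/n_*$. Then*
$$\sup_x\Big|\mathbf P\{T-\mathbf ET\le x\}-\mathbf P\Big\{\sum_k\lambda_k(\xi_k^2-1)\le x\Big\}\Big|\le C(\beta)/n_* .$$

Both theorems are proved in the Appendix. Example 4 shows that the order $1/n_*$ is optimal.

**COROLLARY.** *Theorem 2 also holds for a symmetric statistic of $n\ge5$ i.i.d. observations with $\mathbf E|T|^{40}<\infty$. Here $n_*=n$, the $X_i'$ are independent copies, and the $\lambda_k$ are the eigenvalues of the integral operator with kernel $ng_2/2$.*

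PROOF. Fix $n$, take a population of $N$ independent observations, and let $N\to\infty$. The distribution function of $T$, its mean, and the moments of its differences are $U$-statistics of the population. They converge in probability to their i.i.d. counterparts.

The finite population kernels $g_1,g_2$ are linear combinations of conditional means of $T$ [Bloznelis and Götze (2001), (2.3)]. By the reverse martingale theorem they converge in $L^{40}$ to the i.i.d. kernels. For a square integrable symmetric kernel, the spectrum of the empirical matrix with zero diagonal, divided by $N$, converges in $\ell^2$ to the spectrum of the operator [Koltchinskii and Giné (2000)]. Since $N\sigma^2\to n$, the Hoffman–Wielandt inequality gives the convergence of the spectrum of $\Lambda$. Apply Theorem 2 with $2\beta$ in place of $\beta$ and pass to the limit. □

## 4. Applications

*Smooth functions of sample means.* Attach to the units vectors $x_1,\dots,x_N$ of a real Hilbert space, with $\sum x_k=0$. Let
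$$S=\sum_kI_kx_k,\qquad T=\tau^2h(S/\tau^2).$$
Note that $S/\tau^2$ is the difference between the means of the sample and of its complement. Put $Q=h''(0)/2$, and let $\mu_1,\mu_2,\dots$ be the eigenvalues of $M=(Q(x_k,x_l))/(N-1)$, ordered as above.

**THEOREM 3.** *Let $h$ be four times continuously differentiable, with $h(0)=0$, $h'(0)=0$ and $\sup_y\|h^{(j)}(y)\|\le\beta$ for $j=2,3,4$. Assume that $\max_k|x_k|\le\beta$ and $|\mu_{40}|\ge1/\beta$. Then*
$$\sup_x\Big|\mathbf P\{T\le x\}-\mathbf P\Big\{\sum_k\mu_k\xi_k^2\le x\Big\}\Big|\le C(\beta)/n_* .$$

PROOF. We may assume that $n\le N/2$ and that $n$ is large. Put $d_i=x_{X_i}-x_{X_i'}$ and $y_\theta=\tau^{-2}(S-\sum_{i\le j}\theta_id_i)$. Then
$$\mathbb D_jT=\tau^{2-2j}\int_{[0,1]^j}h^{(j)}(y_\theta)(d_1,\dots,d_j)\,d\theta .$$
For $j=1,2$, both $|\mathbf E(y_\theta\mid\mathcal F_j)|$ and $\mathbf E(|y_\theta|^2\mid\mathcal F_j)$ are $O(1/n)$. Taylor's formula and Proposition 1 give
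$$\mathbb D_1U_1=O(n^{-1}),\qquad \mathbb D_2U_2=2\tau^{-2}Q(d_1,d_2)+O(n^{-2}). \tag{4.1}$$
Thus $g_1$ and $g_2$ are uniformly $O(1/n)$. Condition (3.1) holds with a larger constant, and $\mathbf{Var}\,U_1=O(1/n)$.

The matrix $\Xi=\Lambda-M$ has zero row sums and entries $O(1/N)$. Therefore $\Xi_{kl}$ is the average over $k',l'$ of $\Xi_{kl}-\Xi_{k'l}-\Xi_{kl'}+\Xi_{k'l'}$. By (4.1), this double difference is $O(1/(nN))$ for distinct indices, so $\Xi_{kl}=O(1/(nN))$ for $k\ne l$. It follows that the operator norm and the squared Hilbert–Schmidt norm of $\Xi$ are $O(1/n)$. The trace norm of $M$ is bounded. Consequently, for $0\le\theta\le1$, the matrix $\Lambda_\theta=M+\theta\Xi$ has 40 eigenvalues bounded away from zero, and $\Xi\Lambda_\theta$ has trace norm $O(1/n)$.

The characteristic function $f_\theta$ of the centered Gaussian form with matrix $\Lambda_\theta$ satisfies
$$\partial_\theta f_\theta(t)=-2t^2f_\theta(t)\operatorname{tr}\big(\Xi\Lambda_\theta(1-2it\Lambda_\theta)^{-1}\big)=O\big(n^{-1}t^2(1+|t|)^{-20}\big).$$
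By Fourier inversion, we may replace $\lambda_k$ by $\mu_k$ in Theorem 2. Finally, $\mathbf Eh'''(0)(S,S,S)=O(n)$ and $\mathbf E|S|^4=O(n^2)$, whence $\mathbf ET=\operatorname{tr}M+O(1/n)$. The Gaussian form has a bounded density, so this shift contributes $O(1/n)$. □

EXAMPLE 1 (Likelihood ratio statistics). Divide the population into $k\ge41$ classes with proportions $\pi_c\ge\pi_0>0$. The sample and its complement form a $2\times k$ table with fixed margins. Let $T=2\sum O\log(O/E)$, where $O$ and $E$ are the observed and expected counts. Take centered class indicators as the vectors. Then $T=\tau^2h(S/\tau^2)$ with
$$h(y)=2\sum_c\pi_c\Big[\frac1q\,\ell\Big(\frac{qy_c}{\pi_c}\Big)+\frac1p\,\ell\Big(-\frac{py_c}{\pi_c}\Big)\Big],\qquad \ell(u)=(1+u)\log(1+u)-u .$$
The derivatives of $h$ are bounded near zero, uniformly in $p$. Multiplying $h$ by a smooth cutoff changes $T$ with probability $O(n_*^{-2})$. The matrix $M$ has $k-1$ nonzero eigenvalues, all equal to $N/(N-1)$. Hence
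$$\sup_x\big|\mathbf P\{T\le x\}-\mathbf P\{\chi^2_{k-1}\le x\}\big|\le C(\pi_0)/n_* .$$
Letting $N\to\infty$ gives the bound $C(\pi_0)/n$ for the likelihood ratio test of a simple multinomial hypothesis with $k\ge41$ cells.

EXAMPLE 2 (Two-sample statistics). With $h(y)=|y|^2$, Theorem 3 applies to the permutation law of a kernel two-sample statistic whenever the positive definite kernel is bounded and $\mu_{40}\ge1/\beta$.

The Cramér–von Mises statistic without ties corresponds to $x_k=N^{-1/2}(\mathbb I_{k\le j}-j/N)_{j<N}$. Here
$$\mu_j^{-1}=4N(N-1)\sin^2(j\pi/2N),\qquad j<N,$$
so that $\sum_{j\ge1}|\mu_j-(j\pi)^{-2}|=O(1/N)$. Interpolating between the two spectra as above, we find that its null distribution function is within $C/n_*$ of that of $\sum_j\xi_j^2/(j\pi)^2$. The constant is absolute.

EXAMPLE 3 ($U$-statistics). Let $m\le n\le N/2$ and $T=n\binom nm^{-1}\sum\phi(X_{i_1},\dots,X_{i_m})$. Suppose that $\|\phi\|_{40}$ is bounded and that $\mathbf E(\phi\mid X_1)$ is constant. Only $\binom{n-j}{m-j}$ summands contribute to $\mathbb D_jT$, so (3.1) holds and $U_1=0$. Under (3.2), Theorem 2 gives the rate $O(1/n)$ for every fixed degree $m$.

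EXAMPLE 4 (Optimality). Take $k\ge41$ equal classes, $n$ divisible by $k$, and $T=|S|^2/\tau^2$, with the vectors of Example 1. The hypotheses of the three theorems hold for large $n_*$. Since $\tau^2T$ is a nonnegative integer and $\mathbf ET$ is bounded, $T$ has an atom of mass at least $c/n_*$. Thus no continuous approximation has error $o(1/n_*)$. With two classes there are atoms of order $n_*^{-1/2}$, so some condition on the rank is necessary.

## APPENDIX

Passing to the complement of the sample replaces $g_j$ by $(-1)^jg_j$ and interchanges $p$ and $q$. It preserves (3.1), (3.2) and $G$. We therefore assume that $n\le N/2$ and $\mathbf ET=0$. We also assume that $n$ is large, since (A.9) shows that $G$ is bounded for all $n$.

The notation $a\lesssim b$ means $a\le C(\beta)b$, and $\langle t\rangle=1+|t|$. Without an argument, $W$ stands for $W(I)=U_1+U_2$. Proposition 1 gives
$$\begin{gathered}\|g_2\|_{40}\lesssim n^{-1},\qquad \|g_3\|_{40}\lesssim n^{-2},\qquad \|\mathbb D_1T\|_{40}+\|U_3\|_{40}\lesssim n^{-1/2},\\ \|\mathbb D_2R_2\|_{40}\lesssim n^{-3/2},\qquad \|R_3\|_2\lesssim n^{-1}.\end{gathered}\tag{A.1}$$

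*Random signs.* Let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs, independent of the permutation. Select $X_i$ if $\varepsilon_i=1$ and $X_i'$ otherwise. This is again a simple random sample, and we evaluate all statistics on it. Its indicator is affine in the signs.

Write $\nabla_if=\frac12(f|_{\varepsilon_i=1}-f|_{\varepsilon_i=-1})$ and $\nabla_J=\prod_{i\in J}\nabla_i$. For a symmetric statistic $f$, the variable $\nabla_Jf$ is distributed as $2^{-|J|}\mathbb D_{|J|}f$.

A *block* is a set $A\subset\{1,\dots,n\}$, and $\mathbf E_A$ denotes the average over its signs. In the Walsh expansion
$$f=\sum_{J\subset A}(\mathbf E_A\nabla_Jf)\prod_{i\in J}\varepsilon_i,$$
let $f^{A,k}$, $f^{A,\le k}$ and $f^{A,\ge k}$ be the sums over $|J|=k$, $|J|\le k$ and $|J|\ge k$. These operations are commuting orthogonal projections.

**LEMMA 1.** *For $2\le r\le40$ and $1\le k\le4$,*
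$$\|f^{A,\le2}\|_r\lesssim\|f\|_r,\qquad \|f^{A,\ge k}\|_r\lesssim|A|^{k/2}\max_{J\subset A,\,|J|=k}\|\nabla_Jf\|_r .$$

PROOF. The first bound follows by applying the Bonami inequality to the signs in $A$. For the second, let $A(j)=\{i\in A:i\le j\}$. Grouping the sets $J$ by their least element gives
$$f^{A,\ge k}=\sum_{j\in A}\varepsilon_j\big(\mathbf E_{A(j)}\nabla_jf\big)^{A,\ge k-1}.$$
The summands are martingale differences in decreasing order of $j$. Use Burkholder's inequality and induction on $k$. □

Fix a block $A_0$ with $|A_0|=\lfloor n^{0.65}\rfloor$, and put
$$\widetilde T=T^{A_0,\le2},\qquad \widetilde R=\widetilde T-W-U_3,\qquad \varphi(t)=\mathbf Ee^{it\widetilde T}.$$
Lemma 1 gives $\|T-\widetilde T\|_{40}\lesssim n^{-1.025}$. Hence
$$\mathbf P\{|T-\widetilde T|>1/n\}\lesssim1/n,\qquad \|\widetilde R\|_2\lesssim1/n. \tag{A.2}$$

*Regular matrices.* In each block $A$ fix $2\nu$ disjoint groups of 40 indices, where $\nu=\lfloor|A|/80\rfloor$. Call $\nu$ of them row groups and the others column groups.

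Let $(b_{ij})$ be a real symmetric matrix indexed by $A$. A row group *matches* a column group if the corresponding submatrix of $(nb_{ij})$ has all its singular values in $[c_1,1/c_1]$. The matrix is *regular* if at least $c_1\nu$ row groups each match at least $c_1\nu$ column groups.

Put
$$W_{ij}=\nabla_i\nabla_jW=\tfrac14\big(g_2(X_i,X_j)-g_2(X_i',X_j)-g_2(X_i,X_j')+g_2(X_i',X_j')\big).$$

**LEMMA 2.** *There are $c_0,c_1\in(0,1/2)$, depending only on $\beta$, with the following property. If $n^{0.08}\le|A|\le c_0n$ and*
$$\|b_{ij}-W_{ij}\|_{40}\lesssim n^{-3/2}\qquad\text{for distinct } i,j\in A, \tag{A.3}$$
*then $(b_{ij})$ is regular with probability $1-O(n^{-18})$.*

PROOF. Suppose first that all units are drawn independently and uniformly. Regard $nW_{ij}$ as a kernel in the two pairs $(X_i,X_i')$ and $(X_j,X_j')$. Its eigenvalues are $\lambda_k'=\lambda_k(N-1)/(N-n)$. By the Cauchy–Binet formula, the determinant $D$ of one $40\times40$ submatrix satisfies
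$$\mathbf ED^2=(40!)^2\sum_{k_1<\dots<k_{40}}(\lambda'_{k_1}\cdots\lambda'_{k_{40}})^2\ge\beta^{-80}.$$
Each term of the determinant is a product of independent entries, so $\mathbf ED^4\lesssim1$. By the Paley–Zygmund and Markov inequalities, with probability at least $p_0=p_0(\beta)>0$ the determinant is bounded away from zero and all entries are bounded. For small $c_1$, the singular values then lie in $[2c_1,1/(2c_1)]$. Call this event a success.

Call a row group good if, given its units, the probability of success is at least $p_0/2$. A row group is good with probability at least $p_0/2$.

Now draw the groups without replacement, row groups first. The conditional law of each new group differs from the independent law by $O(|A|/N)$ in total variation. This is at most $p_0/4$ for small $c_0$. Thus the number of good row groups dominates a binomial variable with parameters $\nu$ and $p_0/4$. So does the number of successes of each good row group. If $c_1\le p_0/8$, all these numbers are at least $c_1\nu$, except with probability $(\nu+1)e^{-c\nu}$.

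Finally, (A.3) gives $\max n|b_{ij}-W_{ij}|\le c_1/40$, except with probability $O(n^2n^{-20})$. On this event every success is a match. □

Define
$$\delta_A(t)=\sup_{a\in\mathbb R^A}\Big|\mathbf E_A\exp\Big\{it\sum_{j<l}b_{jl}\varepsilon_j\varepsilon_l+i\sum_ja_j\varepsilon_j\Big\}\Big|,$$
where the indices run over $A$. Note that $\delta_A(0)=1$. The next lemma is a version for signs of the multiplicative inequality of Bentkus and Götze (1997, 1999). Its symmetrization step goes back to Götze (1979).

**LEMMA 3.** *If $(b_{ij})$ is regular and $\theta=|t-s|/n>0$, then*
$$\delta_A(t)\delta_A(s)\lesssim\Big(\theta+\frac1{\theta|A|}\Big)^{20}. \tag{A.4}$$

PROOF. We may assume that $\theta$ is small and $|A|$ is large. Multiply the expectation at $t$ by the conjugate of the expectation at $s$, writing the latter with an independent copy $\varepsilon'$. Condition on the set $P=\{j:\varepsilon_j=\varepsilon_j'\}$ and on the signs outside $P$. The remaining phase is
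$$(t-s)\sum_{j<l;\ j,l\in P}b_{jl}\varepsilon_j\varepsilon_l$$
plus an affine function. Fix also the signs that belong to no group. Apply the Cauchy–Schwarz inequality in the row signs, duplicating the column signs, and then average over $P$. This gives
$$\big(\delta_A(t)\delta_A(s)\big)^2\le\mathbf E\prod_j\frac{1+|\cos Z_j|}2,\qquad Z_j=(t-s)\sum_lb_{jl}\zeta_l .$$
Here $j$ runs over the row indices and $l$ over the column indices. The $\zeta_l$ are independent, take each of the values $\pm2$ with probability $1/8$, and vanish otherwise.

Keep only the row groups with at least $c_1\nu$ matches. By Hölder's inequality, for one such group $J$ the right side is at most
$$\mathbf E\exp\Big\{-c|A|\sum_{j\in J}\operatorname{dist}(Z_j,\pi\mathbb Z)^2\Big\}. \tag{A.5}$$

The function $F(x)=x^{-2}\sin^2x+(x-\pi/2)^{-2}\cos^2x$ is at least $c/(1+x^2)$, and its Fourier transform vanishes outside $[-2,2]$. Let $L=\min\{|A|^{1/2},c_2/\theta\}$, with $c_2$ small. The $j$th factor in (A.5) is at most a constant times $\sum_{a\in\mathbb Z}F(L(Z_j+a\pi))$. This is a trigonometric polynomial in $2Z_j$ of degree at most $L$, with coefficients $O(1/L)$. Hence (A.5) is at most a constant times
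$$L^{-40}\sum_{m\in\mathbb Z^J,\ |m|_\infty\le L}\ \prod_l\Big(\frac34+\frac14\cos\Big(4(t-s)\sum_{j\in J}m_jb_{jl}\Big)\Big).$$
For $l$ in a matching group, the argument of the cosine is at most one in absolute value, by the choice of $c_2$. The lower bound on the singular values shows that the product is at most $\exp\{-c|A|\theta^2|m|^2\}$. Summing over $m$, we bound (A.5) by a constant times
$$L^{-40}\Big(1+\frac1{\theta|A|^{1/2}}\Big)^{40}\lesssim\Big(\theta+\frac1{\theta|A|}\Big)^{40}.\qquad\square$$

**LEMMA 4.** (i) *Let $n^{1/2}\le|A|\le c_0n$. Let $f$ and $H$ be polynomials in the signs of $A$, of degrees at most 2 and 6, with coefficients independent of these signs. Suppose that $f$ is real and that its quadratic coefficients satisfy* (A.3). *Then*
$$|\mathbf EHe^{itf}|\lesssim\|H\|_2\Big[\Big(\frac{|t|}n+\frac n{|t||A|}\Big)^{20}+n^{-9}\Big].$$

(ii) *Let $H$ be a polynomial of degree at most 6 on $\mathbb R^N$, and let $\ell$ be real and affine. Then, for all $t$,*
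$$\big|\mathbf EH(\Gamma)e^{itu_2(\Gamma)+i\ell(\Gamma)}\big|\lesssim\|H(\Gamma)\|_2\langle t\rangle^{-20}.$$

PROOF. (i) Split $A$ into seven nearly equal blocks $B_1,\dots,B_7$. Every Walsh monomial of $H$ misses one of them. Hence $H=\sum_aH_a$, where $H_a$ does not depend on the signs in $B_a$ and $\|H_a\|_2\le\|H\|_2$. Then $|\mathbf EH_ae^{itf}|\le\|H\|_2\|\delta_{B_a}(t)\|_2$. Apply Lemma 2, and Lemma 3 with $s=0$.

(ii) After a rotation, $u_2(\Gamma)=\sum\lambda_k\xi_k^2$. Condition on the $\xi_k$ with $k>40$, and expand $H$ in Hermite polynomials of $\xi_1,\dots,\xi_{40}$. The number of terms is bounded, and their coefficients have $L^2$ norms $\lesssim\|H(\Gamma)\|_2$. Each term factors into 40 one-dimensional integrals. By van der Corput's second derivative estimate, the $k$th integral is $O(\langle t\lambda_k\rangle^{-1/2})$, uniformly in $\ell$. □

*Gaussian comparison.* We combine Gaussian interpolation with an exchangeable pair in the sense of Stein (1986). Put
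$$z=I-p\mathbf 1,\qquad Y_s=\sqrt s\,z+\sqrt{1-s}\,\Gamma,$$
with $\Gamma$ independent of everything else. Call $X_i,X_i'$, $i\le5$, the *marked* units. In Lemmas 5 and 6 we fix $\varepsilon_1=\dots=\varepsilon_5=1$, which does not change the law of the sample. Let $e_1,\dots,e_N$ be the standard basis. Define
$$[h]_r=\sup\big|\mathbf E\,\partial_{K_1}\cdots\partial_{K_r}h(Y_s+y)\big| .$$
The supremum is over $0\le s\le1$, all choices of $K_1,\dots,K_r$ among the ten marked variables (repetitions allowed), and all $y=\sum_{i\le5}(a_ie_{X_i}+a_i'e_{X_i'})$ with nonrandom coefficients in $[-1,1]$.

**LEMMA 5.** *Let $h$ be smooth, with polynomially bounded derivatives and $\sum_k\partial_kh=0$. Put $h_1=N^{-1}\sum_k\partial_k^3h$. Then $|\mathbf Eh(z)-\mathbf Eh(\Gamma)|\lesssim n[h]_3$ and*
$$\Big|\mathbf Eh(z)-\mathbf Eh(\Gamma)-\frac{(q-p)\tau^2}6\mathbf Eh_1(\Gamma)\Big|\lesssim[h]_3+n[h]_4+n^2[h]_6 .$$

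PROOF. Gaussian integration by parts gives
$$\frac d{ds}\mathbf Eh(Y_s)=\frac1{2\sqrt s}\sum_k\mathbf Ez_k\partial_kh(Y_s)-\frac{\sigma^2}2\sum_k\mathbf E\partial_k^2h(Y_s).$$
Let $v=e_{X_1}-e_{X_1'}$, and write $a(y)=\mathbf E\partial_v^2h(Y_s+\sqrt s\,y)$ for a random vector $y$. The first sum equals $\tau^2\mathbf E\partial_vh(Y_s)$. Interchanging $X_1$ and $X_1'$ shows that
$$\mathbf E\partial_vh(Y_s)=-\mathbf E\partial_vh(Y_s-\sqrt s\,v),\qquad a(0)=a(-v).$$
The first term is therefore $\frac{\tau^2}4\int_0^1a(-\theta v)\,d\theta$.

Since $\sum\partial_kh=0$, the subtracted term is $\tau^2/4$ times the average of $\mathbf E(\partial_k-\partial_l)^2h(Y_s)$ over $k\ne l$. The sample contains neither of $k,l$ with probability $P_0=q^2+O(1/N)$, and both with probability $P_2=p^2+O(1/N)$. For the pair $X_1,X_1'$, these cases are produced by adding to $I$ the vectors
$$v_0=e_{X_2'}-e_{X_1},\qquad v_2=e_{X_1'}-e_{X_2},$$
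respectively. Thus
$$\frac d{ds}\mathbf Eh(Y_s)=\frac{\tau^2}4\Big[\int_0^1\big(a(-\theta v)-a(0)\big)d\theta-\sum_{j=0,2}P_j\big(a(v_j)-a(0)\big)\Big]. \tag{A.6}$$
This is $O(n[h]_3)$, which proves the first assertion.

Formula (A.6) involves only the first two pairs. An additional uniform index either belongs to these pairs or, by symmetry, may be taken to be $X_3$ or $X_3'$. Applying (A.6) to $h_1$ therefore gives
$$|\mathbf Eh_1(Y_s)-\mathbf Eh_1(\Gamma)|\lesssim n[h]_6. \tag{A.7}$$

We now expand (A.6) one step further. The integral is $O([h]_4)$, because its integrand vanishes at both endpoints. Also,
$$a(v_j)-a(0)=\sqrt s\,\mathbf E\partial_v^2\partial_{v_j}h(Y_s)+O([h]_4).$$
The last expectation involves three marked units. The membership of any of them in the sample can be reversed by an exchange with an unused marked unit, at the cost $O([h]_4)$. We may therefore replace the three units by independent uniform indices, independent of $Y_s$, at the cost $O([h]_4+[h]_3/N)$. The second term accounts for coinciding indices.

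After this replacement, every term in which some index occurs exactly once has mean zero, because $\sum\partial_kh=0$. What remains is $-\mathbf Eh_1(Y_s)$ for $j=0$ and $\mathbf Eh_1(Y_s)$ for $j=2$. Since $q^2-p^2=q-p$,
$$\frac d{ds}\mathbf Eh(Y_s)=\frac{(q-p)\tau^2\sqrt s}4\,\mathbf Eh_1(Y_s)+O([h]_3+n[h]_4).$$
Insert (A.7) and integrate over $s$. □

**LEMMA 6.** *For $|t|\le n^{1/6}$ and $1\le r\le6$,*
$$[e^{itW}]_r\lesssim n^{-r/2}|t|\langle t\rangle^{-15},\qquad [u_3e^{itW}]_3\lesssim n^{-2}\langle t\rangle^{-17}.$$

PROOF. We first show that, for $0\le a\le j\le3$,
$$\|\partial_{K_1}\cdots\partial_{K_a}u_j(Y_s+y)\|_{40}\lesssim n^{(j-a)/2}\|g_j\|_{40}. \tag{A.8}$$
By (2.2) we may replace $z$ by $I$. Expand the multilinear form, so that each argument is $\Gamma$, $I$, or the basis vector of a marked unit. By the equivalence of moments of Gaussian polynomials and Jensen's inequality, each argument $\Gamma$ can be replaced by a uniformly chosen basis vector at the cost of a factor $O(\sigma N^{1/2})=O(n^{1/2})$.

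Condition on the indices of the basis vectors and on their membership in the sample. If $b$ arguments equal $I$, we are left with a $U$-statistic of degree $b$ on the remaining population, whose kernel sums to zero in each argument. Proposition 1(ii) bounds its norm by $O(n^{b/2})$ times the norm of that kernel. This proves (A.8).

Thus first derivatives of $W$ have norm $O(n^{-1/2})$, second derivatives have norm $O(n^{-1})$, and derivatives of $u_3$ of order $a$ have norm $O(n^{-(1+a)/2})$. The expectations to be estimated have the form $\mathbf EHe^{itW(Y_s+y)}$, where $H$ has degree at most 6 in $Y_s$. By Hölder's inequality,
$$\|H\|_2\lesssim n^{-r/2}|t|\langle t\rangle^5\qquad\text{and}\qquad\|H\|_2\lesssim n^{-2}\langle t\rangle^3$$
in the two cases.

For $s\le1/2$, apply Lemma 4(ii) conditionally on the permutation and the signs, at frequency $(1-s)t$. For $s>1/2$, apply Lemma 4(i) at frequency $st$ to a block of $\lfloor c_0n\rfloor$ unmarked pairs; the quadratic coefficients of $W(Y_s+y)/s$ are $W_{ij}$. In both cases we gain the factor $\langle t\rangle^{-20}$. □

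The Gaussian part of the proof of (A.8) is valid for every $n$. It gives $\|u_3(\Gamma)\|_2+\|\kappa(\Gamma)\|_2\lesssim n^{-1/2}$. By Lemma 4(ii), the derivatives defining $G$ exist and are $O(n^{-1/2})$. Moreover, the Fourier–Stieltjes transform of $G$ satisfies
$$\widehat G(t)=\mathbf E\big(1+itu_3(\Gamma)+(it)^3\kappa(\Gamma)\big)e^{itW(\Gamma)},\qquad |\widehat G(t)|\lesssim\langle t\rangle^{-17},\qquad |G|+|G'|\lesssim1. \tag{A.9}$$

**LEMMA 7.** *We have*
$$\int_{|t|\le2\sqrt n}\frac{|\varphi(t)-\widehat G(t)|}{|t|}\,dt\lesssim\frac1n, \tag{A.10}$$
$$\sup_x\mathbf P\{|\widetilde T-x|\le1/w\}\lesssim1/w\qquad\text{for }1\le w\le\sqrt n. \tag{A.11}$$

PROOF. For $|t|\le2\sqrt n$, choose a block $A$ disjoint from $A_0$ with $|A|=\lfloor c_0n\langle t\rangle^{-0.7}\rfloor$. By Lemma 1,
$$\|\widetilde T^{A,3}\|_2^2\lesssim n^{-1}\langle t\rangle^{-2.1},\qquad \|\widetilde T^{A,\ge4}\|_2\lesssim n^{-1}\langle t\rangle^{-1.4}. \tag{A.12}$$
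The quadratic coefficients of $f=\widetilde T^{A,\le2}$ differ from $W_{ij}$ by $\mathbf E_A(\nabla_i\nabla_jR_2)^{A_0,\le2}$. They satisfy (A.3), by (A.1) and Lemma 1. Taylor's formula and Lemma 4(i) give
$$|\varphi(t)|\le\big|\mathbf E(1+it\widetilde T^{A,3})e^{itf}\big|+O\big(n^{-1}\langle t\rangle^{-0.1}\big)\lesssim\langle t\rangle^{-6}+n^{-1}\langle t\rangle^{-0.1}.$$
Esseen's concentration inequality now yields (A.11). Together with (A.9), this bound also settles the range $|t|\ge n^{1/6}$ of (A.10).

Let $|t|\le n^{1/6}$. By (A.1) and (A.2),
$$\varphi(t)=\mathbf Ee^{itW}\Big(1+itU_3-\frac{t^2}2U_3^2+it\widetilde R\Big)+O\big((t^2+|t|^3)n^{-3/2}\big).$$
Since $\partial_k^2W=0$, we have $\partial_k^3e^{itW}=(it\partial_kW)^3e^{itW}$. Lemmas 5 and 6 therefore show that the first two terms equal $\widehat G(t)+O(n^{-1}|t|\langle t\rangle^{-15})$.

The third term is $O(n^{-1}t^2\langle t\rangle^{-20})$, by Lemma 4(i) with a block of size $\lfloor c_0n\rfloor$. For the fourth, write $\widetilde R=\widetilde R^{A,\le3}+\widetilde T^{A,\ge4}$, with $A$ as above. Lemma 4(i), (A.2) and (A.12) bound this term by $O(n^{-1}|t|\langle t\rangle^{-1.4})$.

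Each of these errors has integral $O(1/n)$ with respect to $dt/|t|$ over $|t|\le n^{1/6}$. □

*High frequencies.* Fix a smooth even characteristic function $\chi$ that vanishes outside $[-1,1]$. Fix also a smooth even function $\psi$ with $\mathbb I_{[-1,1]}\le\psi\le\mathbb I_{[-2,2]}$.

**LEMMA 8.** *Uniformly in $x$,*
$$\Big|\int_0^\infty e^{-itx}\varphi(t)\,\chi(t/n)\big(1-\psi(t/\sqrt n)\big)\frac{dt}t\Big|\lesssim\frac1n .$$

PROOF. Let $\mathcal G$ be generated by the permutation and the signs outside $A_0$. Given $\mathcal G$, the statistic $\widetilde T$ is a quadratic polynomial in the remaining signs. Its quadratic coefficients $b_{ij}=W_{ij}+\mathbf E_{A_0}\nabla_i\nabla_jR_2$ satisfy (A.3).

Fix $A_1\subset A_0$ with $|A_1|=\lceil n^{0.09}\rceil$. By Lemma 2, the matrix is regular on both $A_0$ and $A_1$, except on an event in $\mathcal G$ of probability $O(n^{-18})$. That event contributes $O(n^{-18}\log n)$ to the integral. On its complement, we estimate the integral with $\mathbf E(e^{it\widetilde T}\mid\mathcal G)$ in place of $\varphi(t)$. Write $\delta_0=\delta_{A_0}$ and $\delta_1=\delta_{A_1}$.

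*Step 1: locating the peaks.* Let $n^{-1.1}\le\eta\le1$, and put $E_\eta=\{t\in[0,n]:\delta_0(t)\ge\eta\}$. By (A.4), the distance between two points of $E_\eta$ is either at most $l_\eta$ or at least $L_\eta$, where
$$l_\eta=Cn^{0.35}\eta^{-0.1}<\sqrt n,\qquad L_\eta=cn\eta^{0.1}\ge cn^{0.89}.$$
Choose a maximal family $0=t_0<t_1<\cdots$ in $E_\eta$ with mutual distances greater than $l_\eta$. Then $t_j-t_{j-1}\ge L_\eta$, and the intervals $[t_j-l_\eta,t_j+l_\eta]$ cover $E_\eta$. Hence
$$\int_{E_\eta\cap[\sqrt n,n]}\frac{dt}t\lesssim\frac{l_\eta}{L_\eta}\log n\lesssim n^{-0.65}\eta^{-0.2}\log n .$$
Put $\eta_0=n^{-0.45}$. As in the integration procedure of Bentkus and Götze, we sum over the levels $\eta=2^{-a}\eta_0\ge n^{-1.1}$. This gives
$$\int_{[\sqrt n,n]\setminus E_{\eta_0}}\delta_0(t)\frac{dt}t\lesssim\big(n^{-0.65}\eta_0^{0.8}+n^{-1.1}\big)\log n\lesssim\frac1n. \tag{A.13}$$

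From now on the $t_j$ are the points chosen at level $\eta_0$. They are $\mathcal G$-measurable, while $w=l_{\eta_0}=Cn^{0.395}$ is nonrandom. We have
$$t_j-t_{j-1}\ge cn^{0.955},\qquad \sum_{j\ge1}\frac1{t_j}\lesssim n^{-0.955}\log n. \tag{A.14}$$
The functions $\psi((t-t_j)/w)$, $j\ge1$, have disjoint supports contained in $(2\sqrt n,\infty)$. Their sum equals one on $E_{\eta_0}\cap[\sqrt n,n]$. In view of (A.13), it remains to estimate $\sum_{j\ge1}|\mathcal I_j|$, where
$$\mathcal I_j=\int\mathbf E\big(e^{it(\widetilde T-x)}\mid\mathcal G\big)\,\chi(t/n)\,\psi\Big(\frac{t-t_j}w\Big)\frac{dt}t .$$

*Step 2: the heights of the peaks on the small block.* For $j\ne k$, put $\theta=|t_j-t_k|/n$. By (A.14), $1/(\theta|A_1|)\lesssim\theta$. Thus (A.4) gives
$$\delta_1(t_j)\delta_1(t_k)\lesssim\big(|t_j-t_k|/n\big)^{20}.$$
It follows that, for any $0<\eta\le1$, at most $O(\eta^{-0.1})$ indices satisfy $\delta_1(t_j)\ge\eta$. Taking $k=0$ shows that each such index $j\ge1$ has $n/t_j\lesssim\eta^{-0.05}$. Summing over the dyadic levels $\eta=2^{-a}$, we obtain
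$$\sum_{j\ge1}\frac{\delta_1(t_j)}{t_j}\lesssim\frac1n\sum_{a\ge0}2^{-0.85a}\lesssim\frac1n. \tag{A.15}$$

*Step 3: inversion on a window.* The substitution $t=t_j+wu$ gives
$$\mathcal I_j=\frac w{t_j}\,\mathbf E\Big(e^{it_j(\widetilde T-x)}\rho_j\big(w(\widetilde T-x)\big)\Bigm|\mathcal G\Big),\qquad \rho_j(y)=\int e^{iuy}\,\frac{\psi(u)\chi((t_j+wu)/n)}{1+wu/t_j}\,du .$$
The amplitude is supported in $[-2,2]$, and its first two derivatives are bounded uniformly in $j$ and $n$. Hence
$$|\rho_j(y)|+|\rho_j'(y)|\lesssim\rho(y):=(1+y^2)^{-1}.$$

Let $\overline T=\mathbf E_{A_1}\widetilde T$. Since $\widetilde T-\overline T=(T^{A_1,\ge1})^{A_0,\le2}$, Lemma 1 and (A.1) give
$$w\|\widetilde T-\overline T\|_{40}\lesssim w\,(|A_1|/n)^{1/2}\lesssim n^{-0.06}.$$
The event $\mathcal B=\{w|\widetilde T-\overline T|>n^{-0.046}\}$ therefore has probability $O(n^{-0.56})$. Furthermore,
$$\rho_j\big(w(\widetilde T-x)\big)=\rho_j\big(w(\overline T-x)\big)+O\Big(n^{-0.046}\rho\big(w(\overline T-x)\big)+\mathbb I_{\mathcal B}\Big).$$
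The first term on the right does not depend on the signs in $A_1$, whereas $|\mathbf E_{A_1}e^{it_j\widetilde T}|\le\delta_1(t_j)$. Using (A.14) and (A.15), we obtain
$$\sum_{j\ge1}|\mathcal I_j|\lesssim\frac wn\,\mathbf E\big(\rho(w(\overline T-x))\mid\mathcal G\big)+wn^{-0.955}(\log n)\,\mathbf P(\mathcal B\mid\mathcal G).$$

The random points $t_j$ no longer appear on the right, and we take expectations. The second term contributes $O(n^{-1.12}\log n)$. For the first, (A.11) gives
$$\mathbf E\rho\big(w(\overline T-x)\big)\lesssim\mathbf E\rho\big(w(\widetilde T-x)\big)+\mathbf P(\mathcal B)\lesssim1/w .$$
It therefore contributes $O(1/n)$. □

PROOF OF THEOREM 1. Let $\widetilde F$ be the distribution function of $\widetilde T$, and let $V$ have characteristic function $\chi$. Put $\Delta=\sup|\widetilde F-G|$ and
$$\Delta'=\sup_x\big|\mathbf E(\widetilde F-G)(x-V/n)\big|=\frac1{2\pi}\sup_x\Big|\int e^{-itx}\big(\varphi(t)-\widehat G(t)\big)\chi(t/n)\frac{dt}t\Big|.$$
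Split the integral by means of $\psi(t/\sqrt n)$. The part containing this factor is $O(1/n)$, by (A.10). In the other part, $\widehat G$ contributes $O(1/n)$ by (A.9), and $\varphi$ contributes $O(1/n)$ by Lemma 8 and complex conjugation. Thus $\Delta'\lesssim1/n$.

Choose $a$ with $\mathbf P\{|V|\le a\}\ge3/4$. Since $\widetilde F$ is monotone, the usual smoothing argument gives
$$\Delta'\ge\tfrac34\Delta-\tfrac14\Delta-2an^{-1}\sup|G'| .$$
Hence $\Delta\lesssim1/n$. Finally, (A.2) and the bound on $G'$ allow us to replace $\widetilde T$ by $T$. □

PROOF OF THEOREM 2. We have $\mathbf Eu_1(\Gamma)^2=N\sigma^2\|g_1\|_2^2=\mathbf{Var}\,U_1\lesssim1/n$, so $\|g_1\|_2\lesssim1/n$. For $|\theta|\le1$, define $W_\theta$ and $\kappa_\theta$ with $\theta u_1$ in place of $u_1$. Evaluated at $\Gamma$, each of the polynomials
$$u_1^2,\qquad u_1u_3,\qquad u_1\kappa_\theta,\qquad \partial_\theta\kappa_\theta=\frac{pq(q-p)}2\sum_kg_1(k)(\partial_kW_\theta)^2$$
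has $L^2$ norm $O(1/n)$. This follows from (A.8) with $s=0$, the equivalence of Gaussian moments and the Cauchy–Schwarz inequality.

The symmetry $\Gamma\mapsto-\Gamma$ shows that $\mathbf Ee^{itW_\theta(\Gamma)}$ is even in $\theta$. It also shows that the two correction terms in (A.9) vanish at $\theta=0$. Apply Lemma 4(ii) to the second derivative in $\theta$ of the main term and to the first derivatives of the corrections. We obtain
$$\big|\widehat G(t)-\mathbf Ee^{itu_2(\Gamma)}\big|\lesssim n^{-1}t^2\langle t\rangle^{-18}.$$
Fourier inversion and Theorem 1 complete the proof. □
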